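\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks
\begin{document}

\title{The Hidden Label Is the Wyner Variable:\\ Exact Multi-View Recovery up to Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner multi-view learning seeks the least informative variable that makes the views conditionally independent, and takes that variable to be the cluster label. We determine when this is correct. For $K$ classes and conditionally independent views with bounded likelihood ratios, we prove that if some classifier has worst-class error at most $c/\log^2(2K)$, then the label is {\em exactly} the unique minimizer of Wyner's problem, among auxiliary variables of every cardinality. The constant $c$ depends only on the likelihood ratio bound. For pairwise separated classes, $\mathcal{O}(\log K+\log\log\Lambda)$ views suffice, where $\Lambda$ is that bound, and both terms are necessary. For random models with exponentially many classes, recovery holds up to channel capacity after a vanishing fraction of the classes is deleted. With additive noise, the common information collapses to zero above capacity. For identically distributed views, we give a necessary and sufficient condition for recovery from finitely many views. Finally, we extend the guarantee to the variational and representation forms of Huang and El Gamal, and give an alternating solver that, with enough views, converges to the global minimizer at a cost linear in their number.
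\end{abstract}

\section{Introduction}
In multi-view clustering, one observes several views of an object and wishes to infer its class without labeled examples. The usual model takes the views to be independent given the class. This property alone does not single out the class, since many variables have it, including the entire observation. Wyner's common information~\cite{wyner,liu} selects among them the one that carries the least information about the views. Huang and El Gamal~\cite{huang23} made this selection rule the basis of an unsupervised learning method, which has since been applied to multi-modal and incomplete data~\cite{huang24,odeh}.

The method presumes that the Wyner variable is the label. This has been verified only in special cases. Wyner~\cite{wyner} and Witsenhausen~\cite{wits} solved particular two-view problems, and~\cite{yutan} surveys the later theory. Liu, Xu and Chen~\cite{liu} showed that a uniform bit seen through identical binary symmetric channels is optimal, by applying Wyner's solution to pairs of views. Hasan, Wei and Moharrer~\cite{hasan} characterized when the single factor of a Gaussian star model is optimal. Identifiability theorems for latent class models~\cite{kruskal,allman} do not settle the question, because they bound the number of components of the competing decomposition and Wyner's problem does not. A recent tutorial~\cite{karakasis} notes that common information measures how much the views share without identifying what they share. On the computational side, the solvers of~\cite{huang23,huang24} have local guarantees, the scaling of the representation form with the number of views is left open in~\cite{huang23}, and the general problem is NP-hard~\cite{bruno}.

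We show that {\em a label that can be predicted accurately from the views is exactly their Wyner variable} (Theorem~\ref{thm:main}). No symmetry or rank condition is needed, the class probabilities are arbitrary, and the number of classes may be exponential in the number of views. To our knowledge, this is the first such guarantee for general latent class models. We then locate the limits of recovery, for random models (Theorem~\ref{thm:capacity}) and for models with zero probabilities (Theorem~\ref{thm:support}). For the sources of Theorem~\ref{thm:main}, we also control the global minimizers of both Lagrangians of~\cite{huang23} (Theorem~\ref{thm:relaxed}). Under a stronger accuracy condition, we give a globally convergent solver (Theorem~\ref{thm:solver}).

The proof uses the supporting-hyperplane description of common information~\cite{wits,braun}. Predicting each view from the others, as in the dual total correlation~\cite{han,austin}, gives a hyperplane that certifies approximate optimality. We correct it until it touches all $K$ classes. Correcting an approximate certificate by interpolation is familiar from super-resolution~\cite{candes}. The main new step is to show that the corrected hyperplane remains valid on all product distributions, with constants independent of the dimension.

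\paragraph*{Notation}
There are $V\geq2$ views $X^V=(X_1,\dots,X_V)$ on finite alphabets of size at most $|\mathcal{X}|$, and $[V]:=\{1,\dots,V\}$. Logarithms are natural. We write $D$ for the Kullback-Leibler divergence and $\TV$ for total variation distance. The letter $Q=\prod_iQ_i$ always denotes a product distribution. The mean of a function $b$ under a single-view distribution $p$ is $p(b)$. With high probability (w.h.p.) means with probability tending to one as $V\to\infty$.

\section{The Exact Recovery Theorem}
The label $Y\in[K]$, $K\geq2$, has probabilities $\pi_y>0$, and
\begin{equation}\label{eq:model}
P(x^V)=\sum_{y=1}^K\pi_yP_y(x^V),\quad P_y(x^V)=\prod_{i=1}^VP_{y,i}(x_i).
\end{equation}
We write $\E_y$ for expectation under $P_y$. A variable $Z$ on any finite alphabet is {\em feasible} if the views, with joint distribution $P$, are independent given $Z$. Wyner's common information is
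\begin{equation}\label{eq:wyner}
C(X^V):=\min_{Z\text{ feasible}}I(X^V;Z).
\end{equation}
Renaming the values of $Z$, or splitting a value into identical copies, does not affect the objective. Uniqueness is understood up to these operations.

\begin{definition}
The label is the {\em unique Wyner variable} if it attains \eqref{eq:wyner} and, for every minimizer $Z$, there is a map $j$ with $P_{X^V|Z=z}=P_{j(z)}$ for all $z$ of positive probability and $\Pr\{j(Z)=y\}=\pi_y$ for all $y$.
\end{definition}

In this case any minimizer reveals the number of classes and their distributions, and the encoder of $j(Z)$ is the Bayes posterior of the label. In the following assumption, $m$ is a sufficiently large absolute constant.

\begin{assumption}\label{as:main}
For some $\Lambda\geq3$ and all $y,u,i,x$,
\begin{equation}\label{eq:ratio}
0<P_{y,i}(x)\leq\Lambda P_{u,i}(x).
\end{equation}
In addition, at least one of the following holds.
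\begin{itemize}
\item {\em Accuracy:} some classifier $\hat y(X^V)$ satisfies
\[
\max_yP_y\{\hat y(X^V)\neq y\}\leq\frac{\Lambda^{-m}}{\log^2(2K)}.
\]
\item {\em Separation:} for some $\zeta\in(0,1]$, all $y\neq u$ satisfy $\sum_i\TV(P_{y,i},P_{u,i})\geq\zeta V$, and
\[
V\geq\frac{m}{\zeta^2}\log\frac{K\log\Lambda}{\zeta}.
\]
\end{itemize}
\end{assumption}

Put $B:=\log\Lambda$. Let $\kappa:=1/(2\Lambda^6)$ under the accuracy condition and $\kappa:=1/4$ under the separation condition. We measure the distance of a variable $Z$ from the label by
\[
\Delta(Z):=\sum_z\Pr\{Z=z\}\min_yD(P_{X^V|Z=z}\|P_y).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, the label is the unique Wyner variable. In particular,
\[
C(X^V)=H(X^V)-\sum_{i=1}^VH(X_i|Y).
\]
Moreover, every feasible $Z$ satisfies
\begin{equation}\label{eq:growth}
I(X^V;Z)\geq I(X^V;Y)+\kappa\Delta(Z).
\end{equation}
\end{theorem}

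The proof uses classifiers on which no single view has much influence. A positive function of $x^V$ is {\em $L$-stable} if changing one coordinate multiplies its value by at most $L$. An {\em $L$-stable classifier} is a family $f_1,\dots,f_K$ of $L$-stable functions with $\sum_uf_u=1$. Its {\em weighted error} $\rho$ is given by
\begin{equation}\label{eq:rho}
\rho^2:=\max_y\sum_{u\neq y}(1+d_{yu})^2\,\E_yf_u,\quad d_{yu}:=D(P_y\|P_u).
\end{equation}

\begin{lemma}\label{lem:cert}
There is an absolute constant $m_0\geq2$ with the following property. Suppose that \eqref{eq:ratio} holds and that an $L$-stable classifier, $L\geq2$, has $\rho\leq(LB)^{-m_0}$. Then there is a function $g(x^V)$ such that $\Phi(Q):=\E_Qg-H(Q)$ satisfies
\begin{equation}\label{eq:cert}
\Phi(P_y)=0,\qquad\Phi(Q)\geq\frac{1}{2L}\min_uD(Q\|P_u)
\end{equation}
for every $y$ and every product distribution $Q$. Also, $|g+\log P_1|\leq2VB$.
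\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cert}.
\end{IEEEproof}

\begin{lemma}\label{lem:soft}
Under Assumption~\ref{as:main}, a classifier as in Lemma~\ref{lem:cert} exists with $L=1/(2\kappa)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:soft}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For feasible $Z$, the distributions $P_{X^V|Z=z}$ are products and average to $P$. Hence
\[
I(X^V;Z)=H(P)-\E_Pg+\E\,\Phi(P_{X^V|Z}).
\]
Taking $Z=Y$ gives
\begin{equation}\label{eq:value}
I(X^V;Y)=H(P)-\E_Pg,
\end{equation}
and \eqref{eq:growth} follows from \eqref{eq:cert}. A minimizer has $\Delta(Z)=0$, so each of its components equals some $P_{j(z)}$. Since $\rho^2<1/2$, the stochastic matrix $(\E_yf_u)_{y,u}$ is strictly diagonally dominant. The $P_y$ are therefore linearly independent, which forces $\Pr\{j(Z)=y\}=\pi_y$.
\end{IEEEproof}

\section{The Limits of Recovery}
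We first ask how many classes $V$ views can support. Fix a channel $W$ between finite alphabets with positive entries, and an input distribution $\mu$ with mutual information $I_W>0$. In the {\em random model of rate $R>0$}, there are $K=\lceil e^{RV}\rceil$ equally likely classes. Each has an independent template $A_y\sim\mu^{\otimes V}$, and $P_{y,i}=W(\cdot|A_{y,i})$. The model has {\em additive noise} if both alphabets are $\mathbb{Z}_N$, $\mu$ is uniform, and $W(x|a)=\nu(x-a)$ for a distribution $\nu$ whose $N$ shifts are distinct. Then $I_W=\log N-H(\nu)$ is the capacity of $W$.

\begin{theorem}\label{thm:capacity}
The following hold w.h.p.\ in the random model.
\begin{enumerate}
\item If $R<I_W$, then $0\leq\log K-C(X^V)\leq e^{-\Omega(V)}$. After at most an $e^{-\Omega(V)}$ fraction of the classes is deleted, the label is the unique Wyner variable.
\item If $R>I_W$ and the noise is additive, then $C(X^V)\leq e^{-\Omega(V)}$, although $I(X^V;Y)\geq VI_W-o(1)$.
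\item With additive noise and no deletion, put $R^*:=\min\{I_W,\frac12\log N\}$. The label is the unique Wyner variable if $R<R^*$, and is not a minimizer if $R>R^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:capacity}.
\end{IEEEproof}

Choosing $\mu$ to achieve capacity in part 1 gives exact recovery at every rate below capacity. Beyond that rate, even a classifier that knows the model cannot be reliable.

Next we allow zero probabilities, which \eqref{eq:ratio} excludes. For identically distributed views, the supports alone decide whether recovery eventually occurs.

\begin{theorem}\label{thm:support}
Let $P_y=p_y^{\otimes V}$, where $p_1,\dots,p_K$ are distinct distributions on a finite alphabet. If no support of a $p_y$ is strictly contained in another, then the label is the unique Wyner variable for all sufficiently large $V$. Otherwise, the label is not a minimizer for any $V$.
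\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:support}.
\end{IEEEproof}

Both synthetic models in~\cite{huang23} satisfy this support condition. The same arguments show that both main terms in the separation condition are needed.
\begin{enumerate}
\item {\em The term $\zeta^{-2}\log K$.} Take a binary symmetric channel with crossover probability $(1-s)/2$, $s$ small, and $R=2s^2>I_W$. W.h.p.\ all pairs of templates differ in at least $V/4$ places, so $\zeta=s/4$ is admissible. By Theorem~\ref{thm:capacity}, recovery fails with $V\sim\log K/(32\zeta^2)$.
\item {\em The term $\log\log\Lambda$.} Appendix~\ref{app:support} gives, for every $V$, two classes with $\zeta\geq1/3$ and $\log\Lambda\leq2^{V+1}$ whose label is not a minimizer. They can be classified with error $2^{-V}$, so the accuracy condition must depend on $\Lambda$ as well.
\end{enumerate}

\section{The Relaxed Forms and a Global Solver}
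The variational form of~\cite{huang23} optimizes over latent class models $\theta$, with marginal $P_\theta$ on the views. The representation form optimizes over encoders $P_{Z|X^V}$. Their Lagrangians are
\begin{align*}
\mathcal{L}_{\rm var}&:=-\sum_iH_\theta(X_i|Z)-\E_\theta\log P(X^V)+\beta D(P\|P_\theta),\\
\mathcal{L}_{\rm rep}&:=I(X^V;Z)+\sum_{S\subset[V]}\gamma_SI(X_S;X_{S^c}|Z).
\end{align*}
We assume $\beta>0$, $\gamma_S\geq0$, and $\gamma_{\{i\}}\geq\beta$ for every $i$. In the variational form, $\Delta(Z)$ is computed under $\theta$. Both Lagrangians equal $I(X^V;Y)$ at the label.

\begin{theorem}\label{thm:relaxed}
Under Assumption~\ref{as:main}, every candidate solution of either form, with Lagrangian value $\mathcal{L}$, satisfies
\[
\kappa\Delta(Z)\leq\mathcal{L}-I(X^V;Y)+5V^2B^2/\beta.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:relaxed}.
\end{IEEEproof}

Thus every solution that does at least as well as the label has $\Delta(Z)\leq5V^2B^2/(\kappa\beta)$. This also answers the scaling question of~\cite{huang23} for the present sources and large multipliers. The posterior of $Y$ has $\mathcal{O}(KV|\mathcal{X}|)$ parameters. It is within $5V^2B^2/\beta$ of the global minimum of $\mathcal{L}_{\rm rep}$ over all encoders, and it is exactly optimal when conditional independence is imposed as a constraint.

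It remains to find this encoder without summing over all values of $X^V$. Suppose that we can evaluate $P$ at a point and draw samples from it, and that we know a bound $0<\pi_0\leq\min_y\pi_y$. Neither $K$ nor the decomposition \eqref{eq:model} is given.

Let $\mathcal{N}(x)$ be the set of sequences that differ from $x$ in at most one coordinate. For a function $T$ that is positive on $\mathcal{N}(x)$, its rank-one cross approximation (cf.~\cite{cross}) is
\[
\langle T\rangle_x(x'):=T(x)^{1-V}\prod_{i=1}^VT(x_1,\dots,x_i',\dots,x_V).
\]
Given $\delta\in(0,1/2)$, the solver has two stages.
\begin{enumerate}
\item Draw $n:=\lceil\pi_0^{-1}\log(1/(\pi_0\delta))\rceil$ samples. Process them in order, and keep $x'$ as an anchor if $\langle P\rangle_x(x')<P(x')/2$ for every anchor $x$ already kept. For each anchor $x^{(y)}$, set $T_y:=\langle P\rangle_{x^{(y)}}$.
\item Sweep repeatedly through the anchors, updating
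\begin{equation}\label{eq:update}
T_y\leftarrow\Big\langle P-\sum_{u\neq y}T_u\Big\rangle_{x^{(y)}}.
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:solver}
Suppose that Assumption~\ref{as:main} holds and that some classifier has worst-class error at most $\delta/(128nV\Lambda^2)$. With probability at least $1-2\delta$, the solver keeps exactly $K$ anchors and, up to relabeling, after $k$ sweeps,
\[
\max_{y,x}\Big|\log\frac{T_y(x)}{\pi_yP_y(x)}\Big|\leq\frac{4^{-k}}{16}\quad\text{for all }k\geq0.
\]
Hence the encoder $T_y/\sum_uT_u$ converges linearly to the global minimizer of \eqref{eq:wyner}. The solver then uses $n+\mathcal{O}(KV|\mathcal{X}|)$ evaluations of $P$ and $\mathcal{O}(nKV+(k+1)K^2V|\mathcal{X}|)$ real arithmetic operations.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:solver}.
\end{IEEEproof}

For classes with separation $\zeta$, the error bound in Appendix~\ref{app:soft} shows that these hypotheses hold once $V$ exceeds an absolute constant times $\zeta^{-2}\log(\Lambda/(\zeta\pi_0\delta))$.

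\section{Conclusion}
For latent class models with bounded likelihood ratios, Wyner's criterion returns the hidden label exactly whenever that label can be predicted accurately. This evaluates the multivariate common information for a large family of sources and justifies its use in clustering, up to channel capacity in random models. We have not optimized $m$, and Assumption~\ref{as:main} does not cover two or three views. Continuous alphabets, the converse for general random models without additive noise, and the scaling of the representation form for arbitrary sources are not addressed here.

\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{liu} W.~Liu, G.~Xu, and B.~Chen, ``The common information of $N$ dependent random variables,'' arXiv:1010.3613.
\bibitem{huang23} T.-H. Huang and H.~El Gamal, ``Efficient alternating minimization solvers for Wyner multi-view unsupervised learning,'' in \emph{Proc. ISIT}, 2023, arXiv:2303.15866.
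\bibitem{huang24} T.-H. Huang and H.~El Gamal, ``Efficient solvers for Wyner common information with application to multi-modal clustering,'' arXiv:2402.14266.
\bibitem{odeh} A.~Odeh, T.-H. Huang, and H.~El Gamal, ``Incomplete multiview learning via Wyner common information,'' arXiv:2507.09843.
\bibitem{wits} H.~S. Witsenhausen, ``Values and bounds for the common information of two discrete random variables,'' \emph{SIAM J. Appl. Math.}, vol.~31, 1976.
\bibitem{yutan} L.~Yu and V.~Y.~F. Tan, ``Common information, noise stability, and their extensions,'' arXiv:2211.01788.
\bibitem{hasan} M.~M. Hasan, S.~Wei, and A.~Moharrer, ``Algebraic properties of Wyner common information solution under graphical constraints,'' arXiv:1901.06466.
\bibitem{kruskal} J.~B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol.~18, 1977.
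\bibitem{allman} E.~S. Allman, C.~Matias, and J.~A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Ann. Statist.}, vol.~37, 2009.
\bibitem{karakasis} P.~A. Karakasis and W.~Saad, ``From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning,'' arXiv:2610.28978.
\bibitem{bruno} R.~Bruno and U.~Vaccaro, ``Wyner's common information and the common entropy are NP-hard to compute,'' arXiv:2610.15402.
\bibitem{braun} G.~Braun, R.~Jain, T.~Lee, and S.~Pokutta, ``Information-theoretic approximations of the nonnegative rank,'' \emph{Comput. Complexity}, vol.~26, 2017.
\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, 1978.
\bibitem{austin} T.~Austin, ``Multi-variate correlation and mixtures of product measures,'' arXiv:1809.10272.
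\bibitem{candes} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{cross} I.~Oseledets and E.~Tyrtyshnikov, ``TT-cross approximation for multidimensional arrays,'' \emph{Linear Algebra Appl.}, vol.~432, 2010.
\bibitem{coverhart} T.~Cover and P.~Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.
\bibitem{bun} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu, ``Private hypothesis selection,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{cuff} P.~Cuff, ``Soft covering with high probability,'' in \emph{Proc. ISIT}, 2016.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
In this appendix, $a\lesssim b$ means $a\leq(LB)^{C}b$ for an absolute constant $C$ that does not depend on $m_0$. Since $LB\geq2$, this notation absorbs numerical constants. By increasing $m_0$, any quantity that is $\lesssim\rho$ can be made smaller than any fixed power of $1/(LB)$.

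\subsection{Preliminaries}
For distributions $p,q$ on one alphabet, recall that $\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2\leq D(q\|p)$. Apply the Cauchy-Schwarz inequality to the first term of $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. With $D_y:=D(Q\|P_y)$, this gives, for any functions $b_i(x_i)$,
\begin{multline}\label{eq:shift}
\sum_i|Q_i(b_i)-P_{y,i}(b_i)|\\
\leq2\Big(D_y\sum_iP_{y,i}(b_i^2)\Big)^{1/2}+D_y\max_i\|b_i\|_\infty.
\end{multline}
If $t=|\log(p/q)|\leq B$ at a letter, then $1-e^{-t/2}\geq t/(2+t)$ gives $\max(p,q)t^2\leq9B^2(\sqrt p-\sqrt q)^2$. Therefore
\begin{equation}\label{eq:llr}
\sum_iP_{y,i}\Big(\log^2\frac{P_{y,i}}{P_{u,i}}\Big)\leq9B^2d_{yu}.
\end{equation}

An {\em additive} function is a sum of single-view functions. Relative to a class $y$, it has a unique expression $c=a+\sum_ib_i(x_i)$ with $a$ constant and $P_{y,i}(b_i)=0$. Define the norm
\[
\|c\|_y:=\max\big\{(\E_yc^2)^{1/2},\ \max_i\|b_i\|_\infty\big\}.
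\]
Since $\E_yc^2=a^2+\sum_iP_{y,i}(b_i^2)$, \eqref{eq:shift} implies
\begin{equation}\label{eq:add}
|a|\leq\|c\|_y,\quad\sum_i|Q_i(b_i)|\leq\|c\|_y\big(2\sqrt{D_y}+D_y\big).
\end{equation}
The orthogonal projection in $L^2(P_y)$ onto additive functions is the H\'ajek projection
\[
J_y\varphi:=\E_y\varphi+\sum_i\big(\E_y[\varphi|X_i]-\E_y\varphi\big).
\]
The quantity $\E_QJ_y\varphi$ is the first-order expansion of $Q\mapsto\E_Q\varphi$ at $P_y$. The next lemma bounds its error from one side, in proportion to the mean of $\varphi$.

\begin{lemma}\label{lem:taylor}
If $\varphi$ is $M$-stable, then for every product distribution $Q$,
\[
\E_Q[\varphi-J_y\varphi]\geq-6M\,(\E_y\varphi)\,D_y.
\]
\end{lemma}
\begin{IEEEproof}
Normalize so that $\E_y\varphi=1$. The function $\varphi_i:=\E_y[\varphi|X_i]$ has mean one, so stability gives $\varphi_i\leq M$. Put $q_i:=Q_i/P_{y,i}$, $q_i':=\max(q_i,1/4)$ and $\eta_i:=P_{y,i}((\sqrt{q_i}-1)^2)$. Then $\sum_i\eta_i\leq D_y$ and $P_{y,i}(q_i'-q_i)\leq\eta_i$.

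In the integral $\E_Q\varphi$, replace the measures $Q_i$ by $q_i'P_{y,i}$ one at a time. After the other coordinates are integrated out, the integrand varies by a factor of at most $M$ in $x_i$. Each replacement thus multiplies the integral by at most $1+M\eta_i$. Jensen's inequality under the distribution $\varphi P_y$ now gives
\begin{align*}
\log\E_Q\varphi&\geq\log\E_y\Big[\varphi\prod_iq_i'\Big]-MD_y\\
&\geq\sum_iP_{y,i}(\varphi_i\log q_i')-MD_y.
\end{align*}
We have $\log q_i'\geq q_i-1-5(\sqrt{q_i}-1)^2$. For $q_i\geq1/4$ this follows from $\log q_i\geq2-2/\sqrt{q_i}$. For $q_i<1/4$ the right side is below $-2<\log(1/4)$. Hence
\[
\log\E_Q\varphi\geq\sum_i(Q_i(\varphi_i)-1)-6MD_y.
\]
The sum equals $\E_QJ_y\varphi-1$, and $\E_Q\varphi\geq1+\log\E_Q\varphi$.
\end{IEEEproof}

Fix one letter in each alphabet. Let $f_u^i(x)$ be the value of $f_u$ after $x_i$ is replaced by that letter. Then $f_u^i$ does not depend on $x_i$, and
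\[
\sum_uf_u^i=1,\qquad f_u/L\leq f_u^i\leq Lf_u.
\]
For fixed $y$, a {\em remainder} is an expression
\begin{equation}\label{eq:rem}
r=\sum_{u\neq y}\Big[\alpha_uf_u+\sum_if_u^i\,s_{u,i}(x_i)\Big]
\end{equation}
with constants $\alpha_u$. It has {\em size at most $t$} if, for every $u\neq y$, each of
\[
|\alpha_u|,\ \sum_i|P_{y,i}(s_{u,i})|,\ \Big(\sum_iP_{y,i}(s_{u,i}^2)\Big)^{1/2},\ \max_i\|s_{u,i}\|_\infty
\]
is at most $t(1+d_{yu})$. Let $\bar r$ be obtained from $r$ by replacing each $s_{u,i}$ by its mean $P_{y,i}(s_{u,i})$.

\begin{lemma}\label{lem:proj}
A remainder of size at most $t$ satisfies $\|J_yr\|_y\lesssim t\rho$. Moreover,
\begin{equation}\label{eq:proj}
J_yr=J_y\bar r+\sum_{u\neq y}\sum_i(\E_yf_u^i)\big(s_{u,i}-P_{y,i}(s_{u,i})\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $s(x_i)$ has mean zero under $P_{y,i}$, then $f_u^is$ has conditional mean zero given $X_j$ for $j\neq i$, and conditional mean $(\E_yf_u^i)s$ given $X_i$. This proves \eqref{eq:proj}.

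The function $\omega:=\sum_{u\neq y}(1+d_{yu})f_u$ is $L$-stable. Since $\sum_uf_u=1$, the Cauchy-Schwarz inequality gives $\E_y\omega^2\leq\rho^2$. Thus $\E_y\omega\leq\rho$ and $\E_y[\omega|X_i]\leq L\rho$. As $|\bar r|\leq2Lt\omega$ and $J_y$ is an $L^2$ contraction, $\|J_y\bar r\|_y\lesssim t\rho$. The term indexed by $u$ in \eqref{eq:proj} has norm at most $2Lt(1+d_{yu})\E_yf_u$, and these bounds sum to at most $2Lt\rho$.
\end{IEEEproof}

\subsection{Construction of the Certificate}
Let $c=(c_u)_{u\in[K]}$ be a family of additive functions, written as $c_u=a_u+\sum_ib_{u,i}$ with $P_{u,i}(b_{u,i})=0$. Put $\|c\|:=\max_u\|c_u\|_u$ and
\begin{equation}\label{eq:g}
g:=\sum_u\Big[a_uf_u+\sum_if_u^i\,(b_{u,i}-\log P_{u,i})\Big].
\end{equation}
For each $y$, the identities $\sum_uf_u=\sum_uf_u^i=1$ give
\[
g=-\log P_y+c_y+r_y,
\]
where $r_y$ is the remainder \eqref{eq:rem} with
\begin{equation}\label{eq:coef}
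\alpha_u=a_u-a_y,\quad s_{u,i}=\log\frac{P_{y,i}}{P_{u,i}}+b_{u,i}-b_{y,i}.
\end{equation}
This remainder is affine in $c$. Its value at $c=0$ has size $\lesssim1$ by \eqref{eq:llr}. Its linear part has size $\lesssim\|c\|$. Indeed, \eqref{eq:add} for class $u$ and $Q=P_y$ gives
\[
\sum_i|P_{y,i}(b_{u,i})|\leq\|c\|\big(2\sqrt{d_{yu}}+d_{yu}\big),
\]
and the pointwise inequality $p\leq2q+2(\sqrt p-\sqrt q)^2$ gives $\sum_iP_{y,i}(b_{u,i}^2)\leq2\|c\|^2(1+d_{yu})$. The other bounds follow from the definition of the norm.

By Lemma~\ref{lem:proj}, the affine map $c\mapsto(-J_yr_y)_{y\in[K]}$ has constant term of norm $\lesssim\rho$ and Lipschitz constant $\lesssim\rho$. For large $m_0$ the latter is at most $1/2$, so there is a fixed point with $\|c\|\lesssim\rho$. We use this $c$ from now on, and take $m_0$ large enough that
\begin{equation}\label{eq:small}
\|c\|\leq1/(36L^4).
\end{equation}
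Every $r_y$ now has size $\lesssim1$. Since $c_y=-J_yr_y$,
\begin{equation}\label{eq:local}
\Phi(Q)=D_y+\E_Q[r_y-J_yr_y]\quad\text{for every }y.
\end{equation}
In particular, $\Phi(P_y)=0$. Also, \eqref{eq:g} gives $|g+\log P_1|\leq VB+(V+1)\|c\|\leq2VB$. It remains to prove the inequality in \eqref{eq:cert}. We shall use the following consequence of \eqref{eq:add}:
\begin{equation}\label{eq:corr}
|a_u|+\sum_i|Q_i(b_{u,i})|\leq2\|c\|(1+D_u).
\end{equation}

\subsection{Distributions Far from Every Class}
Suppose that $D_u\geq1/(8L^2)$ for all $u$, so that $1+D_u\leq9L^2D_u$. Under $Q$, the variables $f_u^i$ and $X_i$ are independent. Consequently,
\[
\Phi(Q)=\sum_u\E_Q\Big[a_uf_u+\sum_if_u^i\big(D(Q_i\|P_{u,i})+Q_i(b_{u,i})\big)\Big].
\]
By \eqref{eq:small} and \eqref{eq:corr}, the bracket is at least
\[
f_u\big(D_u/L-2L\|c\|(1+D_u)\big)\geq f_uD_u/(2L).
\]
Summing over $u$ proves \eqref{eq:cert} in this case.

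\subsection{Distributions Near a Class}
Suppose that $D_y<1/(8L^2)$ for some $y$. Pinsker's inequality gives $\TV(Q,P_y)\leq1/4$. For $u\neq y$,
\[
\TV(P_y,P_u)\geq\E_yf_y-\E_uf_y\geq1-2\rho^2\geq3/4.
\]
Thus $\TV(Q,P_u)\geq1/2$, and so $D_u\geq1/2$. On the other hand, $D_u=D_y+\E_Q\log(P_y/P_u)\lesssim1+d_{yu}$ by \eqref{eq:shift} and \eqref{eq:llr}.

Keep $Q$ fixed and, using \eqref{eq:coef}, define for $u\neq y$
\[
\varphi_u:=\alpha_uf_u+\sum_iQ_i(s_{u,i})f_u^i.
\]
Independence gives $\E_Qr_y=\sum_{u\neq y}\E_Q\varphi_u$. We show that these functions are positive and stable. Observe that
\[
Q_i(s_{u,i})=D(Q_i\|P_{u,i})-D(Q_i\|P_{y,i})+Q_i(b_{u,i}-b_{y,i}).
\]
We have $D_y\leq D_u/(4L^2)$, and both $1+D_u$ and $1+D_y$ are at most $3D_u$. By \eqref{eq:small} and \eqref{eq:corr},
\begin{align*}
\Big|\varphi_u-\sum_if_u^iD(Q_i\|P_{u,i})\Big|&\leq Lf_u\big(D_y+12\|c\|D_u\big)\\
&\leq f_uD_u/(2L).
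\end{align*}
Hence $f_uD_u/(2L)\leq\varphi_u\leq2Lf_uD_u$. It follows that $\varphi_u$ is $4L^3$-stable and that $\sum_{u\neq y}\E_y\varphi_u\lesssim\E_y\omega\leq\rho$. Lemma~\ref{lem:taylor} gives
\begin{equation}\label{eq:first}
-\sum_{u\neq y}\E_Q[\varphi_u-J_y\varphi_u]\lesssim\rho D_y.
\end{equation}

To compare this with \eqref{eq:local}, put
\[
t_{u,i}:=Q_i(s_{u,i})-P_{y,i}(s_{u,i}),\quad w:=\sum_{u\neq y}\sum_it_{u,i}f_u^i.
\]
Then $\sum_{u\neq y}\varphi_u=\bar r_y+w$, while \eqref{eq:proj} gives $\E_QJ_yr_y=\E_QJ_y\bar r_y+\E_yw$. Therefore
\begin{multline}\label{eq:split}
\E_Q[r_y-J_yr_y]\\
=\sum_{u\neq y}\E_Q[\varphi_u-J_y\varphi_u]+\big(\E_QJ_yw-\E_yw\big).
\end{multline}
Since $r_y$ has size $\lesssim1$ and $D_y\leq1$, \eqref{eq:shift} gives $\sum_i|t_{u,i}|\lesssim(1+d_{yu})\sqrt{D_y}$. So $w$ is a remainder of size $\lesssim\sqrt{D_y}$. By \eqref{eq:add} and Lemma~\ref{lem:proj},
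\begin{equation}\label{eq:second}
|\E_QJ_yw-\E_yw|\leq3\sqrt{D_y}\,\|J_yw\|_y\lesssim\rho D_y.
\end{equation}
For large $m_0$, \eqref{eq:local} and \eqref{eq:first}--\eqref{eq:second} yield $\Phi(Q)\geq D_y/2$. This completes the proof.

\section{Proof of Lemma~\ref{lem:soft}}\label{app:soft}
Here $C$ denotes an absolute constant.

\subsection{The Accuracy Condition}
Put $\epsilon:=\Lambda^{-m}/\log^2(2K)$. For a prior $\sigma$ on $[K]$, let $\lambda_u^\sigma:=\sigma_uP_u/\sum_v\sigma_vP_v$ be the posterior. The Bayes error under $\sigma$ is at most $\epsilon$. As in~\cite{coverhart}, with expectations on the right under $\sum_v\sigma_vP_v$,
\begin{align}
\sum_y\sigma_y\E_y[1-\lambda_y^\sigma]&=\E\Big[1-\sum_u(\lambda_u^\sigma)^2\Big]\nonumber\\
&\leq2\E[1-\max_u\lambda_u^\sigma]\leq2\epsilon.\label{eq:posterior}
\end{align}
The Knaster-Kuratowski-Mazurkiewicz lemma states that closed subsets $\mathcal{A}_1,\dots,\mathcal{A}_K$ of the probability simplex have a common point if every $\sigma$ lies in some $\mathcal{A}_y$ with $\sigma_y>0$. By \eqref{eq:posterior}, it applies to $\mathcal{A}_y:=\{\sigma:\E_y[1-\lambda_y^\sigma]\leq2\epsilon\}$. Let $\lambda$ be the posterior for a common point. That prior has full support because $2\epsilon<1$.

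This posterior has small error for every class. We modify it so that errors toward distant classes are especially rare. Let $\bar\lambda$ be the posterior for the uniform prior, and set
\[
\chi_u:=\frac{\bar\lambda_u}{\bar\lambda_u+\epsilon/K},\quad f_u:=\lambda_u\chi_u+\bar\lambda_u\sum_v\lambda_v(1-\chi_v).
\]
The ratios $P_u/P_v$ are $\Lambda^2$-stable, and sums and reciprocals preserve this property. Thus $\lambda_u$, $\bar\lambda_u$, $\chi_u$ and $1-\chi_u$ are $\Lambda^2$-stable, and $(f_u)$ is a $\Lambda^6$-stable classifier. Since $\E_y[1/\bar\lambda_y]=K$,
\[
\E_y[1-f_y]\leq\E_y[1-\lambda_y]+\E_y[1-\chi_y]\leq3\epsilon.
\]
For $u\neq y$, we have $f_u\leq2K\bar\lambda_u/\epsilon$ and $\bar\lambda_u\leq\frac12\sqrt{P_u/P_y}$. Also, if $p\leq\Lambda q$, then $D(p\|q)\leq\sum(p-q)^2/q\leq4\Lambda\sum(\sqrt p-\sqrt q)^2$. Therefore
\[
\E_yf_u\leq\frac K\epsilon\prod_i\sum_x\sqrt{P_{y,i}(x)P_{u,i}(x)}\leq\frac K\epsilon e^{-d_{yu}/(8\Lambda)}.
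\]
Split the sum in \eqref{eq:rho} at $d_0:=32\Lambda\log(K/\epsilon)$. The terms with $d_{yu}\leq d_0$ contribute at most $3\epsilon(1+d_0)^2$. For $d>d_0$, we have $(1+d)^2e^{-d/(8\Lambda)}\leq C\Lambda^2(\epsilon/K)^2$, so the other terms contribute at most $C\Lambda^2\epsilon$. Since $\log(K/\epsilon)\leq(3+mB)\log(2K)$,
\[
\rho^2\leq C\Lambda^2\epsilon\log^2(K/\epsilon)\leq C\Lambda^{2-m}(3+mB)^2.
\]
For large $m$, this is at most $(\Lambda^6B)^{-2m_0}$ for all $\Lambda\geq3$.

\subsection{The Separation Condition}
We exponentiate the scores of pairwise Scheff\'e tests, as is done in private hypothesis selection~\cite{bun}. For $y<u$, let $E_i:=\{x:P_{y,i}(x)>P_{u,i}(x)\}$ and
\[
S_{yu}=-S_{uy}:=\sum_i\Big[\mathbf{1}\{x_i\in E_i\}-\frac{P_{y,i}(E_i)+P_{u,i}(E_i)}2\Big].
\]
Put $S_y:=\min_{u\neq y}S_{yu}$ and $f_y:=e^{S_y/4}/\sum_ue^{S_u/4}$. One coordinate changes each score by at most one, so this classifier is $2$-stable.

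For all $u\neq y$, $\E_yS_{yu}\geq\zeta V/2$. By Hoeffding's inequality, $S_y\geq\zeta V/4$ except with $P_y$-probability at most $Ke^{-\zeta^2V/8}$. When this holds, $S_u\leq-\zeta V/4$ for all $u\neq y$. Thus the largest score classifies with error at most $Ke^{-\zeta^2V/8}$, and $\E_y[1-f_y]\leq2Ke^{-\zeta^2V/8}$. Using $d_{yu}\leq VB$,
\[
\rho^2\leq CKB^2\zeta^{-4}e^{-\zeta^2V/16}\leq C(KB/\zeta)^{4-m/16}.
\]
As $KB/\zeta\geq2B$, this is at most $(2B)^{-2m_0}$ for large $m$.

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
{\em Part 1.} For $R<I_W$, the expected average error of maximum-likelihood decoding of an i.i.d.\ random code is $e^{-\Omega(V)}$~\cite[Ch.~5]{gallager}. By two applications of Markov's inequality, w.h.p.\ all but a fraction $\delta\leq e^{-\Omega(V)}$ of the classes have error $e^{-\Omega(V)}$. Since $\Lambda$ is fixed and $\log K=\mathcal{O}(V)$, the retained classes satisfy the accuracy condition, and Theorem~\ref{thm:main} applies.

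Let $P'$ be their mixture and $g$ their certificate, so that $|g|=\mathcal{O}(V)$. For the full model, $\Phi\geq0$ and $H(P)\geq(1-\delta)H(P')$ give
\[
C(X^V)\geq H(P)-\E_Pg\geq H(P')-\E_{P'}g-\mathcal{O}(\delta V).
\]
By \eqref{eq:value} and Fano's inequality, this is at least $\log K-e^{-\Omega(V)}$. The label gives $C(X^V)\leq\log K$.

For the remaining parts, when $R\neq I_W$, put $\eta:=|R-I_W|/4$ and
\[
\mathcal{T}:=\{z\in\mathbb{Z}_N^V:|\log(N^V\nu^{\otimes V}(z))-VI_W|\leq\eta V\}.
\]
Then $\nu^{\otimes V}(\mathcal{T})\geq1-e^{-\Omega(V)}$ and $|\mathcal{T}|\leq N^Ve^{-(I_W-\eta)V}$.

{\em Part 2.} We use the concentration argument of strong soft covering~\cite{cuff}. For fixed $x$, the $K$ variables $N^VP_y(x)\mathbf{1}\{x-A_y\in\mathcal{T}\}$ are independent, lie in $[0,e^{(I_W+\eta)V}]$, and have mean $\nu^{\otimes V}(\mathcal{T})$. By the Chernoff bound, for large $V$, their average falls below $1-e^{-\eta V}$ times its mean with probability at most $\exp(-e^{\eta V}/4)$. A union bound over $x$ gives $P\geq(1-\delta)U$ w.h.p., where $U$ is uniform and $\delta=e^{-\Omega(V)}$.

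Decompose $P$ into $(1-\delta)U$ and point masses. This feasible $Z$ has $I(X^V;Z)\leq\delta V\log N$. Meanwhile, $I(X^V;Y)=H(P)-VH(\nu)\geq VI_W-\delta V\log N$.

{\em Part 3, converse.} The case $R>I_W$ follows from part 2. Suppose $R>\frac12\log N$. The events that a given pair of templates has Hamming distance one are pairwise independent, and their expected number is at least $\binom K2N^{-V}\to\infty$. By Chebyshev's inequality, such a pair exists w.h.p. The mixture of its two classes is a product distribution. Merging them strictly increases the conditional entropy, so the label is not a minimizer.

{\em Part 3, achievability.} Suppose $R<R^*$. As $2R<\log N$, a union bound shows that, for some $\gamma>0$, w.h.p.\ all pairs of templates have distance at least $\gamma V$. On this event, $\sum_x\sqrt{P_y(x)P_u(x)}\leq b$ for all $y\neq u$, for a deterministic $b=e^{-\Omega(V)}$. The maximum-likelihood error of class $y$ is then at most $\nu^{\otimes V}(\mathcal{T}^c)+\sum_{u\neq y}\xi_{yu}$, where
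\[
\xi_{yu}:=\min\Big\{b,\sum_{x\in A_y+\mathcal{T}}\min(P_y(x),P_u(x))\Big\}.
\]
Given only $A_y$, these variables are independent, with means at most $|\mathcal{T}|N^{-V}$. Since $e^s\leq1+2s$ on $[0,1]$,
\[
\E\exp\Big(\sum_{u\neq y}\xi_{yu}/b\Big)\leq\exp\big(2Ke^{-(I_W-\eta)V}/b\big).
\]
Thus $\sum_{u\neq y}\xi_{yu}\leq2Ke^{-(I_W-\eta)V}+bV^2$ except with probability $e^{-V^2}$. By a union bound, w.h.p.\ every class has error $e^{-\Omega(V)}$, and Theorem~\ref{thm:main} applies.

\section{Proof of Theorem~\ref{thm:support}}\label{app:support}
Let $\mathcal{S}_y$ be the support of $p_y$. Norms in this appendix are Euclidean.

\subsection{No Strict Inclusion}
Choose disjoint small closed balls $\mathcal{B}_y$ centered at the $p_y$, such that $q(a)\geq p_y(a)/2$ for $q\in\mathcal{B}_y$ and $a\in\mathcal{S}_y$. Let $\mathcal{G}$ consist of the distributions that either lie in no ball, or lie in some $\mathcal{B}_y$ and are supported on $\mathcal{S}_y$.

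For distributions $q$ supported on $\mathcal{S}_y$, we have $H(q)\leq\ell_y(q):=-\sum_{a\in\mathcal{S}_y}q(a)\log p_y(a)$. By Hermite interpolation, there is a polynomial $F_0$ that agrees with $\ell_y$ to first order at $p_y$ for every $y$. Put
\[
F(q):=F_0(q)+M\prod_y\|q-p_y\|^2.
\]
For large $M$, the added term dominates $|F_0-\ell_y|=\mathcal{O}(\|q-p_y\|^2)$ on $\mathcal{B}_y$, and dominates $|F_0-H|$ outside the balls. Thus $F\geq H$ on $\mathcal{G}$, with equality exactly at the $p_y$. The polynomial does not depend on $V$.

Replace each monomial $q(a_1)\cdots q(a_k)$ of $VF$ by the average of $\prod_l\mathbf{1}\{x_{i_l}=a_l\}$ over distinct indices $i_1,\dots,i_k$. Call the result $g(x^V)$. Then $\E_yg=H(P_y)$. For a product $Q$, put
\[
\bar q:=\frac1V\sum_iQ_i,\quad\delta_i:=Q_i-\bar q,\quad v:=\frac1V\sum_i\|\delta_i\|^2\leq2.
\]
Expand $\E_Qg$ in the $\delta_i$. By inclusion-exclusion over partitions of $[k]$, a sum of $\prod_{l=1}^k\delta_{i_l}(a_l)$ over distinct indices is a fixed linear combination of products of sums $\sum_i\prod_{l\in A}\delta_i(a_l)$, one for each block $A$. A singleton block gives zero. Any other block gives at most $Vv$ in absolute value. The corresponding average is therefore zero for $k=1$ and $\mathcal{O}(vV^{-k/2})$ for $k\geq2$. Hence $\E_Qg\geq VF(\bar q)-Cv$, where $C$ is independent of $V$ and $Q$.

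By Pinsker's inequality, $H(Q)=VH(\bar q)-\sum_iD(Q_i\|\bar q)\leq VH(\bar q)-Vv/2$. Consequently,
\begin{equation}\label{eq:iid}
\E_Qg-H(Q)\geq V\big(F(\bar q)-H(\bar q)\big)+(V/2-C)v.
\end{equation}

For large $V$, every component $Q$ of a decomposition of $P$ has $\bar q\in\mathcal{G}$. Otherwise, $\bar q\in\mathcal{B}_y$ for some $y$ and $\bar q(b)>0$ for some $b\notin\mathcal{S}_y$. Each $a\in\mathcal{S}_y$ lies in the support of at least $Vp_y(a)/2>|\mathcal{X}|$ of the $Q_i$. So $Q$, and hence $P$, gives positive probability to a sequence containing all letters of $\mathcal{S}_y\cup\{b\}$. Some $\mathcal{S}_u$ must then strictly contain $\mathcal{S}_y$, a contradiction.

For large $V$, the right side of \eqref{eq:iid} is thus positive for every possible component other than the $P_y$. The $p_y^{\otimes V}$ are linearly independent for large $V$, since they determine the values at $p_y$ of all polynomials of degree at most $V$. The argument in the proof of Theorem~\ref{thm:main} now gives optimality and uniqueness.

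\subsection{Strict Inclusion}
Suppose $\mathcal{S}_y\subsetneq\mathcal{S}_u$. Fix $V$, and put $P^t:=((1-t)p_y+tp_u)^{\otimes V}$. Since $P_u$ is positive on $\mathcal{S}_u^V$, we have $P^t-P_y\leq CtP_u$ for some $C$. For small $t$,
\[
\pi_yP_y+\pi_uP_u=\pi_yP^t+(\pi_u-C\pi_yt)P_u+\Gamma,
\]
where $\Gamma$ is a nonnegative measure. Split $\Gamma$ into point masses. Replacing $P_y$ by $P^t$ adds $\Omega(t\log(1/t))$ to the conditional entropy, while the reduced weight of $P_u$ costs $\mathcal{O}(t)$. The label is therefore not a minimizer.

A version with positive probabilities gives the example used after Theorem~\ref{thm:support}. Let $G_s$ be the distribution of $V$ independent Bernoulli$(s)$ variables, and put $t:=\exp(-2^V)$. Take two equally likely classes $G_{1/2}$ and $G_{t^2}$. Then $\log\Lambda\leq2^{V+1}$ and $\zeta\geq1/3$ are admissible, and testing for the all-zero sequence has worst-class error $2^{-V}$. Since $G_t-G_{t^2}\leq t=2^VtG_{1/2}$ pointwise, we may replace $G_{t^2}$ by $G_t$ as above. With $h$ the binary entropy, the conditional entropy increases by
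\[
\frac V2\big(h(t)-h(t^2)-2^Vt\log2\big).
\]
This is positive, because $h(t)\geq2^Vt$, $h(t^2)\leq3\cdot2^Vt^2$ and $t\leq e^{-4}$.

\section{Proof of Theorem~\ref{thm:relaxed}}\label{app:relaxed}
Both $g+\log P_1$ and $g+\log P$ are bounded in absolute value by $3VB$. For either function $\psi$ and any distribution $P'$, Pinsker's inequality gives
\begin{align}
\E_{P'}\psi-\E_P\psi&\leq3VB\sqrt{2D(P\|P')}\nonumber\\
&\leq\beta D(P\|P')+5V^2B^2/\beta.\label{eq:pinsker}
\end{align}
In the variational form, let $Q^z$ be the components of $\theta$. Then
\[
\mathcal{L}_{\rm var}=\E\,\Phi(Q^Z)-\E_\theta[g+\log P]+\beta D(P\|P_\theta).
\]
The claim follows from \eqref{eq:cert}, \eqref{eq:value} and \eqref{eq:pinsker}.

In the representation form, let $Q^z:=\prod_iP_{X_i|Z=z}$, $P':=\E Q^Z$ and $\tau:=\E D(P_{X^V|Z}\|Q^Z)$. Convexity gives $D(P\|P')\leq\tau$. The chain rule gives $\tau\leq\sum_iI(X_i;X_{[V]\setminus\{i\}}|Z)$. Hence
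\[
\mathcal{L}_{\rm rep}\geq H(P)-\E_{P'}g+\E\,\Phi(Q^Z)+\tau+\beta\tau.
\]
The distributions $P$ and $P'$ have the same single-view marginals, so they give the same mean to $\log P_1$. By \eqref{eq:value} and \eqref{eq:pinsker},
\[
\mathcal{L}_{\rm rep}\geq I(X^V;Y)+\E\,\Phi(Q^Z)+\tau-5V^2B^2/\beta.
\]
Finally, $\Delta(Z)=\tau+\E\min_yD(Q^Z\|P_y)$, so $\E\,\Phi(Q^Z)+\tau\geq\kappa\Delta(Z)$.

\section{Convergence Analysis}\label{app:solver}
We prove Theorem~\ref{thm:solver}. Let $\epsilon$ be the worst-class error in its statement, and define the odds against class $y$ by
\[
o_y(x):=\sum_{u\neq y}\frac{\pi_uP_u(x)}{\pi_yP_y(x)}.
\]
Attach to each sample its unobserved label, and put $\eta:=1/(32V\Lambda^2)$. By \eqref{eq:posterior} with $\sigma=\pi$ and Markov's inequality, $\Pr\{o_Y(X^V)>\eta\}\leq4\epsilon/\eta\leq\delta/n$. Some class is missing from the samples with probability at most $Ke^{-n\pi_0}\leq\delta$. So, with probability at least $1-2\delta$, every class is sampled and every sample $x$ with label $y$ has $o_y(x)\leq\eta$. We work on this event. Since $o_y$ is $\Lambda^2$-stable, $o_y\leq1/(32V)$ on $\mathcal{N}(x)$.

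The map $\langle\cdot\rangle_x$ reproduces positive product functions. From its formula, if $|\log(T/(\pi_yP_y))|\leq s$ on $\mathcal{N}(x)$, then
\begin{equation}\label{eq:amplify}
|\log(\langle T\rangle_x/(\pi_yP_y))|\leq2Vs\quad\text{everywhere}.
\end{equation}
In particular, $\langle P\rangle_x$ is within a factor $e^{1/16}$ of $\pi_yP_y$. For another sample $x'$, the ratio $\langle P\rangle_x(x')/P(x')$ is at least $e^{-1/16}/(1+\eta)>1/2$ if the labels agree, and at most $e^{1/16}\eta<1/2$ if they differ. The first stage thus keeps exactly one anchor per class, with logarithmic error at most $1/16$.

Suppose that all current $T_u$ have logarithmic error at most $s\leq1/16$. On $\mathcal{N}(x^{(y)})$,
\[
\Big|\frac{P-\sum_{u\neq y}T_u}{\pi_yP_y}-1\Big|\leq(e^s-1)\,o_y\leq\frac s{16V}.
\]
The argument of \eqref{eq:update} is therefore positive there, with logarithmic error at most $s/(8V)$. By \eqref{eq:amplify}, the updated $T_y$ has error at most $s/4$. Each sweep divides the error bound by four. The limiting encoder is the posterior of $Y$, which is globally optimal by Theorem~\ref{thm:main}.

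The solver evaluates $P$ only at the samples and on the $K$ anchor neighborhoods. A product function is stored in $\mathcal{O}(V|\mathcal{X}|)$ numbers. It can be evaluated at one point in $\mathcal{O}(V)$ operations, and then at each neighbor of that point in $\mathcal{O}(1)$ operations. This gives the stated costs.

\end{document}
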